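\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Rexp}{\mathbb{R}_{\exp}}

\title{A $(d+1)$-Point Criterion for Almost Sure Posterior Propriety in Tame Models, and When the Minimal Sample Size Can Be Computed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we study how many independent observations an improper prior needs in order to give a proper posterior for almost every sample. For any prior, and any $d$-parameter model whose density kernel is definable in an o-minimal structure, we prove an exact criterion that involves only $d+1$ observations. The sample size $n\geq d+1$ enters as an exponent. This gives an algorithm that computes the minimal sample size, finite or infinite, for explicit models of algebraic type with semialgebraic priors. For the larger class of exp-log models, which contains the generalized gamma distribution with its Jeffreys and product-form reference priors, such an algorithm exists if and only if the real exponential field is decidable, and hence exists under Schanuel's conjecture. Under the same hypothesis one can decide whether a prior can be repaired by reweighting a given positive parameter, and find a repair when there is one.
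\end{abstract}

\section{Introduction}

The generalized gamma (GG) distribution of Stacy (1962) is a standard model for lifetimes, and a good example of the difficulties caused by improper priors. Ramos \& Louzada (2014) examined four priors for it obtained by reference analysis, reported that the posteriors are improper, and altered the prior of one parameter to obtain a proper posterior. Each of their five statements needs its own chain of estimates. Ramos et al.\ (2023) later found necessary and sufficient conditions for this distribution, for product priors with power-law tails.

The situation is similar in other models. There are separate analyses for linear mixed models (Hobert \& Casella, 1996), Student regression (Fern\'andez \& Steel, 1999), two-piece distributions (Rubio \& Steel, 2014), extreme value models (Northrop \& Attalides, 2016) and mixtures (Grazian \& Robert, 2018). Ramos et al.\ (2023), following Northrop \& Attalides, describe propriety as something that has to be investigated case by case. It is natural to ask whether one procedure could take a model and a prior and return the number of observations needed, or report that no number is enough.

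The convergence of a fixed family of integrals has been studied in real geometry. See Comte, Lion \& Rolin (2000) and Cluckers \& Miller (2013) for subanalytic integrands, and Kaiser (2005) for integrals in one variable in o-minimal structures. The statistical question has a further difficulty. It concerns an infinite sequence of integrals that depend on more and more observations, and checking $n=1,2,\ldots$ in turn can never show that every sample size fails.

We remove this difficulty by an exact reduction. Suppose that the model has $d$ parameters and is tame, in the sense of Section 2. For every prior $\pi$ and every $n\geq d+1$, we prove that the normalizing constant of the posterior is finite for almost every sample of size $n$ if and only if
\begin{equation}\label{intro}
\int\prod_{i=1}^{d+1}f(x_i|\theta)\Big\{\min_{i\leq d+1}f(x_i|\theta)\Big\}^{n-d-1}\pi(d\theta)<\infty
\end{equation}
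for almost every $(x_1,\ldots,x_{d+1})$. Neither identifiability nor a bounded likelihood is assumed, and $d+1$ cannot be lowered in general (Theorem \ref{reduction}).

In (\ref{intro}) the sample size can be treated as a real variable. This has the following consequences for models and priors given by formulas with rational constants.
\begin{enumerate}
\item For models of algebraic type, such as normal mixtures and factor models, with semialgebraic priors, an algorithm computes the minimal sample size. No conjecture is needed (Theorem \ref{algebraic}).
\item For exp-log models, which include the GG distribution with all five priors of Ramos \& Louzada (2014), such an algorithm exists if and only if the theory of the real exponential field is decidable (Theorems \ref{explog} and \ref{limits}). That theory is decidable under Schanuel's conjecture (Macintyre \& Wilkie, 1996).
\item If that theory is decidable, an algorithm also decides whether a modification of the kind proposed by Ramos \& Louzada exists, and finds one that needs the fewest observations (Theorem \ref{repair}).
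\end{enumerate}

The dimension count behind (\ref{intro}) resembles the one used by Sontag (2002) for identifiability, and the truncation step is the argument of Jeulin's lemma (Jeulin, 1982). Propositions \ref{salocus}, \ref{integration} and \ref{positive} are auxiliary tools. We prove them in full and claim no priority for them. The second is a version with parameters of asymptotic integration in Hardy fields of finite rank (Rosenlicht, 1983).

Section 2 describes the models. Section 3 proves the reduction and the results on computation. Section 4 returns to the GG distribution, and Section 5 contains final comments.

\section{Tame Models}

The GG distribution has density
\begin{equation}\label{gg}
f(t|\theta)=\frac{\alpha\mu^{\alpha\phi}}{\Gamma(\phi)}\,t^{\alpha\phi-1}\exp\{-(\mu t)^\alpha\},\qquad t>0,
\end{equation}
where $\theta=(\phi,\mu,\alpha)\in(0,\infty)^3$. Apart from its normalizing constant, it is built from arithmetic operations, exponentials and logarithms. This is the feature that we generalize.

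Let $\X\subset\R^\ell$ be open, let $\Theta\subset\R^d$, and let $f(x|\theta)$ be a finite, jointly measurable Lebesgue density on $\X$. A prior is a $\sigma$-finite measure $\pi$ on $\Theta$. The normalizing constant of the posterior is
\[
m_n(x_1,\ldots,x_n)=\int_\Theta\prod_{i=1}^nf(x_i|\theta)\,\pi(d\theta).
\]
The event $m_n=0$ has probability zero under $\pi$-almost every $\theta$, so the issue is finiteness. We call $n\geq1$ \emph{adequate} if $m_n<\infty$ almost everywhere on $\X^n$. Since $\int m_{n+1}(x,y)dy=m_n(x)$, if $n$ is adequate then so is $n+1$. With $\min\emptyset=\infty$, put
\begin{align*}
n_0&=\min\{n: n\text{ is adequate}\},\\
n_1&=\min\{n\geq1: m_n<\infty\text{ on a set of positive measure}\}.
\end{align*}
Thus $n_0$ is the minimal sample size, and $n_1=\infty$ means that the posterior is improper for almost every sample of every size.

We write $F\asymp G$, and call $F$ and $G$ comparable, if $G/C\leq F\leq CG$ for a positive constant $C$. Replacing $f$ or the prior density by a comparable function does not change the set $\{m_n<\infty\}$. For this reason we also use the notation above for nonnegative kernels $f$ that do not integrate to one.

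A set is \emph{semialgebraic} if it is described by a formula made of polynomial equations and inequalities, logical connectives and quantifiers over $\R$. It is \emph{exp-log} if the function $\exp$ may also be used, that is, if it is definable in the real exponential field $\Rexp$. A function has one of these properties if its graph does. When the value $\infty$ is allowed, the set where it is taken must have the property too. A formula is \emph{explicit} if its constants are rational. The truth of explicit semialgebraic sentences is decidable (Tarski, 1951). We say that $\Rexp$ \emph{is decidable} if the same holds for explicit exp-log sentences. This is an open problem, whose answer is positive under Schanuel's conjecture (Macintyre \& Wilkie, 1996; see also Berarducci \& Gallinaro, 2026).

An expansion of the real field is \emph{o-minimal} if its definable subsets of $\R$ are finite unions of points and intervals. Sets and functions definable in one such structure are called \emph{tame}. Semialgebraic and exp-log sets are tame (Wilkie, 1996). A model is tame if $f(x|\theta)=q(x,\theta)/Z(\theta)$, where $\X$, $\Theta$ and $q\geq0$ are tame and $Z$ is positive and measurable. We use the following standard facts (van den Dries, 1998; van den Dries \& Miller, 1996).

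\begin{itemize}
\item[(T1)] A tame function on an open subset of $\R^\ell$ is $C^1$ outside a closed tame set of dimension less than $\ell$. The boundary of a tame subset of $\R^\ell$ has dimension less than $\ell$.
\item[(T2)] Projection and closure do not increase dimension. A tame set with fibres of dimension at most $b$ over a base of dimension $a$ has dimension at most $a+b$. For a tame subset of $\R^\ell$, being null, having empty interior and having dimension less than $\ell$ are equivalent. In particular, ``for almost every $x$'' can be expressed by a formula.
\item[(T3)] In a tame family of subsets of $\R$ the number of components is bounded. From a tame family of nonempty sets one can choose points by a tame function, with no new constants (definable choice).
\item[(T4)] If $F(v,t)$ is tame and finite, there is a tame function $b$ such that, for each $v$, $|F(v,t)|\leq b(t)$ for all large $t$. If $F$ is globally subanalytic, $b$ can be a power of $t$. If $F$ is exp-log, $b$ can be an iterated exponential $\exp_j(t)$.
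\end{itemize}

\section{Analysis of Posterior Propriety}

\subsection{Reduction to $d+1$ observations}

For $x\in\X^k$ and real $s\geq0$, define
\[
\lambda(x,\theta)=\min_{i\leq k}f(x_i|\theta),\qquad
Q_s(x)=\int_\Theta\lambda(x,\theta)^s\prod_{i=1}^kf(x_i|\theta)\,\pi(d\theta).
\]
Fix a probability measure $\rho$ on $\X$ equivalent to Lebesgue measure.

\begin{proposition}\label{abstract}
Let $f$ be a nonnegative kernel such that, for almost every $x\in\X^k$,
\begin{equation}\label{thick}
\delta(x):=\inf_{\theta}\rho\{y:f(y|\theta)\geq\lambda(x,\theta)\}>0.
\end{equation}
Then, for every prior, an integer $n\geq k$ is adequate if and only if $Q_{n-k}<\infty$ almost everywhere on $\X^k$.
\end{proposition}

\begin{proof}
Put $s=n-k$. We may assume $s\geq1$. Given $\theta$ and a sample of size $n$, let $I$ index the $k$ largest values of $f(x_i|\theta)$. Each of the other $s$ values is at most $\lambda(x_I,\theta)$. Hence
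\begin{equation}\label{upper}
m_n(x_1,\ldots,x_n)\leq\sum_{|I|=k}Q_s(x_I),
\end{equation}
which proves sufficiency.

Conversely, let $n$ be adequate. For almost every $x\in\X^k$ we have $\delta=\delta(x)>0$ and $m_n(x,y)<\infty$ for almost every $y\in\X^s$. Fix such an $x$. Choose $M<\infty$ so that $A=\{y:m_n(x,y)\leq M\}$ has $\rho^s(A)\geq1-\delta^s/2$. Let $S_\theta$ be the set in (\ref{thick}). Then $\rho^s(A\cap S_\theta^s)\geq\delta^s/2$ for every $\theta$, and by Tonelli's theorem
\begin{align*}
M&\geq\int_Am_n(x,y)\rho^s(dy)\\
&\geq\int_\Theta\rho^s(A\cap S_\theta^s)\,\lambda(x,\theta)^s\prod_{i=1}^kf(x_i|\theta)\,\pi(d\theta)
\geq\frac{\delta^s}{2}Q_s(x).\qedhere
\end{align*}
\end{proof}

The next result shows that a tame density with $d$ parameters cannot have narrow peaks at $d+1$ points in general position.

\begin{proposition}\label{cubes}
Let $f=q/Z$ be tame and let $k=d+1$. There is a closed tame null set $\mathcal N\subset\R^{k\ell}$ with the following property. For each $x\in\X^k\setminus\mathcal N$ there is $r>0$ such that, for every $\theta$, the set $\{y:f(y|\theta)\geq\lambda(x,\theta)\}$ contains an axis-parallel cube of side $r$ with a vertex at one of the $x_i$.

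In particular, (\ref{thick}) holds at such $x$. If $\int f(y|\theta)dy\leq C$ for all $\theta$, then also
\begin{equation}\label{bounded}
\sup_\theta\lambda(x,\theta)\leq Cr^{-\ell}.
\end{equation}
\end{proposition}

\begin{proof}
Call $y\in\X$ regular for $\theta$ if, near $y$, the function $q(\cdot,\theta)$ is $C^1$ and each of its partial derivatives has constant sign in $\{-,0,+\}$. The sets $B_\theta$ of nonregular points form a tame family, and $\dim B_\theta\leq\ell-1$ by (T1). By (T2),
\[
\dim\{(\theta,x):x_1,\ldots,x_k\in B_\theta\}\leq d+k(\ell-1)=k\ell-1.
\]
Let $\mathcal N$ be the closure of the projection of this set on the $x$ coordinates. It is null, again by (T2).

Given $x\in\X^k\setminus\mathcal N$, choose $r$ so that the cubes $U_i=x_i+[-r,r]^\ell$ satisfy $U_1\times\cdots\times U_k\subset\X^k\setminus\mathcal N$. Fix $\theta$. If every $U_i$ met $B_\theta$, their product would meet $\mathcal N$. So some $U_i$ consists of regular points. As $U_i$ is connected, there are signs $\sigma_j=\pm1$ with $\sigma_j\,\partial q/\partial y_j\geq0$ on $U_i$. Therefore $f(y|\theta)\geq f(x_i|\theta)\geq\lambda(x,\theta)$ on the cube $x_i+\prod_j\sigma_j[0,r]$.

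At most $k2^\ell$ cubes arise as $\theta$ varies, and each has positive $\rho$-measure. This gives (\ref{thick}). Integrating $f$ over the cube gives (\ref{bounded}).
\end{proof}

\begin{theorem}\label{reduction}
Let $f=q/Z$ be a tame kernel with $d$ parameters, let $\pi$ be any prior, and let $k=d+1$.
\begin{enumerate}
\item[(i)] An integer $n\geq k$ is adequate if and only if $Q_{n-k}<\infty$ almost everywhere.
\item[(ii)] Suppose that $\sup_\theta\int f(y|\theta)dy<\infty$ and that $n_*\geq k$ is adequate. Then $E=\mathcal N\cup\{Q_{n_*-k}=\infty\}$ is null, and $m_n<\infty$ for every sample, of every size $n\geq n_*$, that has no subsample of size $k$ in $E$.
\item[(iii)] For each $d\geq1$ there are a tame model and a prior for which (i) fails with every $k\leq d$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Propositions \ref{abstract} and \ref{cubes}, and shows that $E$ is null. For $x\notin E$, (\ref{bounded}) gives $Q_s(x)<\infty$ for all $s\geq n_*-k$. Now (\ref{upper}) proves (ii).

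For (iii), take $\X=(0,1)$, the uniform prior on $(0,1)^d$, and $q(x,\theta)=\sum_j|x-\theta_j|^{-1/2}$, with $q=0$ at the poles. The prior is proper, so every $n$ is adequate. Let $k\leq d$ and $R=\max_{i\leq k}|x_i-\theta_i|$. Since $Z(\theta)=\int q\,dx\leq4d$, the integrand of $Q_{n-k}(x)$ is at least $(4d)^{-n}R^{-n/2}$ for almost every $\theta$. So $Q_{n-k}(x)=\infty$ for every $x$ when $n\geq2k$.
\end{proof}

\subsection{Minimal sample size when the model is of algebraic type}

We say that a model is of \emph{algebraic type} if
\begin{equation}\label{algtype}
f(x|\theta)\asymp\sum_{j=1}^JA_j(x,\theta)\exp\{-B_j(x,\theta)\},
\end{equation}
where $\X$, $\Theta$ and the finite functions $A_j,B_j\geq0$ are semialgebraic. Examples are normal models with semialgebraic mean and covariance, Laplace models, Student models with fixed rational degrees of freedom, and finite mixtures of these.

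We need two known results.
\begin{itemize}
\item[(S1)] If $F(u,y)$ is semialgebraic and finite, with $y\in\R$, its domain has a finite semialgebraic partition such that on each piece $F=a(u)|y-c(u)|^rW(u,y)$, with $a,c$ semialgebraic, $r\in\mathbb Q$ and $1/2<W<2$ (Parusi\'nski, 1994; van den Dries \& Speissegger, 2002).
\item[(S2)] If $F\geq0$ is semialgebraic, the set where $V(u)=\int F(u,z)dz$ is finite is globally subanalytic. On that set, $V$ is a polynomial in globally subanalytic functions and logarithms of such functions (Comte, Lion \& Rolin, 2000).
\end{itemize}
We use (S2) in two ways. First, $V$ is bounded by a globally subanalytic function where it is finite. So by (T4), when $u=(v,t)$ there is an integer $N\geq0$, independent of $v$, such that
\begin{equation}\label{poly}
V(v,t)<\infty\text{ for all }t\geq1\quad\Longrightarrow\quad V(v,t)\leq t^N\text{ for all large }t.
\end{equation}
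Second, when $u=t$ and $V$ is finite, Puiseux expansion shows that $V$ is eventually zero or asymptotic to $ct^r(\log t)^j$, with $c>0$, $r\in\mathbb Q$ and $j$ a nonnegative integer.

\begin{proposition}\label{salocus}
Given an explicit semialgebraic function $F(v,z)$ with values in $[0,\infty]$, one can compute an explicit semialgebraic formula for $\{v:\int F(v,z)dz<\infty\}$.
\end{proposition}

\begin{proof}
First let $G\geq0$ and $2\leq H<\infty$ be semialgebraic functions of $z$, with $\int G<\infty$. The function $V(t)=\int_{H>t}G$ tends to zero, so by (S2) it is $O(t^{-\epsilon})$ for some $\epsilon>0$. Hence $\int G\log H=\int_1^\infty V(t)dt/t<\infty$. Thus a factor $\log H$ never affects convergence.

Now write $z=(z',y)$ with $y\in\R$, and $u=(v,z')$. If $F(u,\cdot)=\infty$ on an interval, its integral is infinite. For the other $u$ we may replace infinite values by zero. By Tarski's theorem, the data in (S1) can be taken with algebraic coefficients, and can be found by enumerating and testing explicit formulas. Refine the pieces into cells on which $y-c(u)$ has constant sign.

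On a fibre $b_1<|y-c|<b_2$, the integral of $a|y-c|^r$ is a semialgebraic function of $u$, possibly infinite, unless $r=-1$ and $0<b_1<b_2<\infty$. In that case it is $a\log(b_2/b_1)$, which is comparable to $a(b_2/b_1-1)$ when $b_2/b_1\leq2$. We have therefore computed semialgebraic functions $F_j\geq0$ and $2\leq H_j<\infty$ such that
\[
\int F(u,y)dy\asymp F_0(u)+\sum_{j\geq1}F_j(u)\log H_j(u).
\]
For each $v$, the first paragraph shows that $\int F\,dz<\infty$ if and only if $\int\sum_{j\geq0}F_j\,dz'<\infty$. Induction on the number of integration variables completes the proof.
\end{proof}

\begin{theorem}\label{algebraic}
There is an algorithm which, given explicit formulas for a model of algebraic type and for a finite semialgebraic prior density, computes $n_0\in\{1,2,\ldots,\infty\}$.
\end{theorem}

\begin{proof}
Replace $f$ by the right side of (\ref{algtype}). For $t\geq1$ let $f_t=\sum_jA_j\mathbf 1\{B_j\leq t\}$. This kernel is semialgebraic in $(x,\theta,t)$ and nondecreasing in $t$, and $f_t\leq e^tf$. Denote the corresponding quantities by $m_n^t$, $\lambda_t$ and $Q^t_s$. Expand the product defining $m_n$, and in each term consider the least integer $t\geq1$ that bounds all the $B_j$ occurring in it. This gives the second of the inequalities
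\[
e^{-nt}m_n^t\leq m_n\leq\sum_{i=1}^\infty e^{1-i}m_n^i.
\]
By (\ref{poly}), $m_n(x)<\infty$ if and only if $m_n^t(x)<\infty$ for all $t$. So Proposition \ref{salocus}, (T2) and Tarski's theorem decide whether a given $n$ is adequate.

It remains to decide whether an adequate $n$ exists. With $k=d+1$, put
\[
V(x,t,u)=\int\mathbf 1\{\lambda_t(x,\theta)\geq1/u\}\prod_{i=1}^kf_t(x_i|\theta)\,\pi(d\theta).
\]
We claim that $n_0<\infty$ if and only if
\begin{equation}\label{star}
\text{for almost every }x\in\X^k,\quad V(x,t,u)<\infty\text{ for all }t,u\geq1.
\end{equation}
Suppose that $n\geq k$ is adequate. Theorem \ref{reduction}(i), applied to $f_t$ for each integer $t$, shows that almost every $x$ has $Q_{n-k}^t(x)<\infty$ for all $t$. Since $V\leq u^{n-k}Q^t_{n-k}$, we obtain (\ref{star}).

Conversely, assume (\ref{star}). By (\ref{poly}) there is one $N$ such that, for almost every $x$ and every $t$, $V(x,t,u)\leq u^N$ for large $u$. For each integer $t$ and almost every $x$, (\ref{bounded}) gives $\Lambda=\sup_\theta\lambda_t(x,\theta)<\infty$. Hence
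\[
Q^t_{N+1}(x)\leq\Lambda^{N+1}V(x,t,1)+\sum_{i=0}^\infty2^{-i(N+1)}V(x,t,2^{i+1})<\infty.
\]
So $k+N+1$ is adequate for every $f_t$, and therefore for $f$.

Condition (\ref{star}) is decidable by Proposition \ref{salocus}. If it fails, the algorithm returns $\infty$. Otherwise it tests $n=1,2,\ldots$ until it finds an adequate value.
\end{proof}

\subsection{Integration of exp-log functions}

The GG density has parameters in its exponents, so the preceding argument does not apply to it. Ramos \& Louzada (2014) integrate one variable at a time and replace each result by a simpler bound. We now verify that this can always be done, with two-sided bounds.

\begin{proposition}\label{integration}
Let $F:\R^p\times\R\to[0,\infty]$ be exp-log. There is an exp-log function $G:\R^p\to[0,\infty]$ with $G(v)/2\leq\int F(v,x)dx\leq2G(v)$ for all $v$. If $F$ is explicit and $\Rexp$ is decidable, an explicit formula for $G$ can be computed.
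\end{proposition}

\begin{proof}
As in Proposition \ref{salocus}, we may assume that $F$ is finite. Call $(P,N)$ a \emph{certificate} if $P(v,x)$ is exp-log and, for each $v$, outside at most $N$ points the function $P(v,\cdot)$ is $C^1$ and satisfies $F/2\leq\partial_xP\leq2F$. Given a certificate, let $G(v)$ be the sum of the increments $P(v,b-)-P(v,a+)$ over the maximal open intervals $(a,b)$ on which these conditions hold. Then $G$ is exp-log and equals $\int\partial_xP\,dx$, as required.

By definable choice, if $F$ is explicit and has a certificate, it has an explicit one. Being a certificate is a sentence, so one can be found by enumeration when $\Rexp$ is decidable. It remains to prove that a certificate exists.

\emph{Step 1: a field of germs.} Let $K$ be an elementary extension of $\Rexp$, let $v\in K^p$, and let $\xi\notin K$ lie in a further elementary extension. The values at $\xi$ of functions definable over $K$ form a field $L$, which is an elementary extension of $K$. By o-minimality, a property definable over $K$ that holds at $\xi$ holds on an open interval containing $\xi$ with endpoints in $K\cup\{\pm\infty\}$. So differentiation of functions defines a derivation on $L$, whose constants are the elements of $K$.

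By Wilkie (1996, model completeness and Theorem 5.1; see also Jones \& Wilkie, 2008), each element of $L$ is a coordinate of a nonsingular solution $b$ of a square system of equations that are polynomial over $K$ in $\xi,e^\xi$ and the $b_i,e^{b_i}$. Differentiating the system shows that $K(\xi,e^\xi,b,e^b)$ is closed under the derivation. Thus each element of $L$ lies in a differential subfield of finite transcendence degree over $K$.

Write $a\preceq b$ if $|a|\leq C|b|$ for some integer $C$, and $a\prec b$ if $a/b$ is infinitesimal. Call $z\in L$ \emph{near} if $z-c\preceq1$ for some $c\in K$, and \emph{far} otherwise. A far element has nonzero derivative. We claim that
\begin{equation}\label{nearfar}
z\text{ near and }y\text{ far}\quad\Longrightarrow\quad z'\prec y'.
\end{equation}
Otherwise, on an interval as above, $y$ and $z$ are $C^1$, $z'\neq0$, $|y'|\leq C|z'|$ and $|z-c|\leq C$. Take $a\in K$ in this interval. Cauchy's mean value theorem gives $|y(\xi)-y(a)|\leq2C^2$, so $y$ is near. This is a contradiction.

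\emph{Step 2: a local primitive.} Put $h=F(v,\xi)$. We find $g\in L$ with $h/2\leq g'\leq2h$. If $h=0$, take $g=0$. Otherwise put $y_{-1}=\xi$ and define
\[
u_j=h/y_{j-1}',\qquad y_j=\log|u_j|,\qquad j=0,1,\ldots,
\]
stopping if $y_j$ is near. If we stop at $j$, then, since $\R\subset K$, there is $c\in K$ with $c/u_j-1\prec1$. In this case $g=cy_{j-1}$ works.

Suppose that we never stop. We have $u_0=h$ and $u_{j+1}=hu_j/u_j'$, so all the $u_j$ lie in the differential field generated by $h$ over $K$. By Step 1 they satisfy a nontrivial polynomial relation over $K$. No single term of this relation can dominate all the others, so the quotient of some two terms is neither infinite nor infinitesimal. Taking logarithms, a nontrivial integer combination $\sum a_jy_j$ is near.

If $y_0'\succ y_1'\succ\cdots$, the derivative of this combination would have the order of $y_j'$ for the first $j$ with $a_j\neq0$, contrary to (\ref{nearfar}). Hence $z=y_{j-1}'/y_j'\preceq1$ for some $j\geq1$. Take $g=u_jz$. Then
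\[
g'=u_jy_j'z+u_jz'=h\left(1+\frac{z'}{y_{j-1}'}\right),
\]
and the last fraction is infinitesimal by (\ref{nearfar}).

\emph{Step 3: compactness.} Call an open interval with endpoints in $K\cup\{\pm\infty\}$ good if it carries a $C^1$ function $g$, definable over $K$, with $F(v,\cdot)/2\leq g'\leq2F(v,\cdot)$. By Step 2, every $\xi\notin K$ lies in a good interval. By the compactness theorem, finitely many good intervals cover all but finitely many points of $K$. Joining the corresponding functions gives one definable function that works for $v$ outside a finite set.

This holds for every $K$ and every $v\in K^p$. By compactness again, there are finitely many exp-log families $P_i(c,x)$ and an integer $N$ such that, for each real $v$, some $P_i(c,\cdot)$ works outside at most $N$ points. Choosing $i$ and $c$ as exp-log functions of $v$, by (T3), gives a certificate.
\end{proof}

\subsection{Jeffreys and reference priors}

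An \emph{integral expression} is a function obtained from exp-log functions with values in $[0,\infty]$ by finitely many sums, products, rational powers, substitutions of exp-log maps, and integrations over some of the variables. We use the conventions $0\cdot\infty=0$, $1/0=\infty$ and $1/\infty=0$. The gamma, incomplete gamma and normal distribution functions are examples, and so is (\ref{gg}). An \emph{exp-log model} is a model in which $\X$ and $\Theta$ are exp-log and $f$ is an integral expression.

All these operations preserve comparability. Proposition \ref{integration} therefore gives the following.

\begin{corollary}\label{expressions}
Every integral expression is comparable to an exp-log function. If the expression is explicit and $\Rexp$ is decidable, such a function can be computed.
\end{corollary}

The determinant of the Fisher information involves subtraction, which does not preserve comparability. The subtraction can be avoided.

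\begin{proposition}\label{priors}
Let $\Theta$ be open and let $f=q/\int q\,dx$, with $q$ positive, exp-log and $C^1$ in $\theta$. Suppose that the Fisher information $I(\theta)$ is finite, positive definite and equal to the covariance matrix of $\nabla_\theta\log q$. Then every principal minor of $I$ is an integral expression. So are the Jeffreys prior and the product-form reference priors described below. The expressions are explicit if $q$ is.
\end{proposition}

\begin{proof}
For $J\subset\{1,\ldots,d\}$ with $r$ elements, let $w(x)$ be the column vector with entries $1$ and $\partial\log q/\partial\theta_j$, $j\in J$. Then $\det I_{JJ}=\det E_\theta(ww^\top)$. The identity of Andr\'eief (1886) gives
\[
\det I_{JJ}(\theta)=\frac1{(r+1)!}\int_{\X^{r+1}}\det[w(x_0),\ldots,w(x_r)]^2\prod_{i=0}^rf(x_i|\theta)\,dx_0\cdots dx_r.
\]
The squared determinant is a nonnegative exp-log function. This proves the claims for the minors and for the Jeffreys prior $(\det I)^{1/2}$.

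Let $D_j$ be the minor for $J=\{j,\ldots,d\}$, with $D_{d+1}=1$. The ordered reference prior is constructed from the functions $h_j=D_j/D_{j+1}$. The product form is the case in which $\Theta$ is a product of intervals and $h_j^{1/2}=a_j(\theta_j)b_j(\theta_{-j})$, and the prior is $\prod_ja_j(\theta_j)$ (Bernardo, 2005; Ramos \& Louzada, 2014, Corollary 3.3). Up to a constant, $a_j$ is obtained from $h_j^{1/2}$ by fixing the other coordinates at rational values.
\end{proof}

Each of the five priors of Ramos \& Louzada (2014) is a product of an exp-log function and powers of such minors. All five are therefore explicit integral expressions.

\subsection{Minimal sample size when the model is exp-log}

To treat $n_1$ along with $n_0$ we need one more tool. A semialgebraic change of variable in each coordinate lets us assume that $\X\subset(0,1)^\ell$. For $\delta>0$ put
\[
\gamma_\delta(\theta)=\min\Big\{1,\ \inf_U\sup_{y\in U}f(y|\theta)\Big\},
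\]
where $U$ ranges over the closed axis-parallel cubes of side $\delta$ contained in $\X$.

\begin{proposition}\label{positive}
Let $f\geq0$ be an exp-log function with $\int f(y|\theta)dy\leq C$ for all $\theta$. Then $n_1<\infty$ if and only if $\int\gamma_\delta^s\,d\pi<\infty$ for some $\delta,s>0$.
\end{proposition}

\begin{proof}
Suppose that the integral is finite. We may take $s$ to be an integer. Every cube of side $\delta$ contains a cube of the grid of mesh $\delta/2$. Let $A$ be the set of samples with at least $s$ points in each grid cube contained in $\X$. For large $n$ it has positive measure. On $A$ we have $\prod_if(y_i|\theta)\leq\gamma_\delta(\theta)^s\prod_i\{1+f(y_i|\theta)\}$. Hence $\int_Am_n\leq(1+C)^n\int\gamma_\delta^sd\pi<\infty$.

Conversely, suppose that $A=\{m_n\leq M\}$ has Lebesgue measure $a>0$. The set $D_0=\{y\in\X:f(y|\theta)<\gamma_\delta(\theta)/2\}$ contains no closed axis-parallel cube of side $\delta$. Put $D_j=\{y:y+[0,\delta]e_j\subset D_{j-1}\}$, where $e_j$ is the $j$th unit vector. Then $D_\ell=\emptyset$. By (T3), each line in direction $e_j$ meets $D_{j-1}$ in at most $N$ components, with $N$ independent of $j$, $\theta$ and $\delta$. So $D_{j-1}\setminus D_j$ has measure at most $N\delta$, and $D_0$ has measure at most $\ell N\delta$.

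Choose $\delta$ with $n\ell N\delta\leq a/2$. Then $A\cap(\X\setminus D_0)^n$ has measure at least $a/2$ for every $\theta$. Hence $M\geq\int_Am_n\geq(a/2)\int(\gamma_\delta/2)^nd\pi$.
\end{proof}

\begin{theorem}\label{explog}
Consider an exp-log model and finite prior densities $\pi(\theta|\eta)$ that form an integral expression in $(\theta,\eta)$, where $\eta$ is a vector of hyperparameters.
\begin{enumerate}
\item[(i)] There is one exp-log set $T$ such that, for all $\eta$ and all integers $n\geq1$, $n$ is adequate for $\pi(\cdot|\eta)$ if and only if $(\eta,n)\in T$.
\item[(ii)] Suppose that $\Rexp$ is decidable, as it is under Schanuel's conjecture. There is an algorithm that computes a formula for $T$ from explicit expressions for the model and the priors. For a single explicit prior it also computes $n_0$ and $n_1$, finite or infinite.
\end{enumerate}
\end{theorem}

\begin{proof}
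By Corollary \ref{expressions}, replace $f$ and $\pi$ by comparable exp-log functions. The integral of the new kernel over $\X$ is bounded uniformly in $\theta$. With $k=d+1$, the integrand of $Q_s$ is now exp-log jointly in $(x,\theta,\eta,s)$. By the same corollary, $\{(x,\eta,s):Q_s(x)<\infty\}$ is exp-log. By (T2), so is
\[
\{(\eta,\nu):\nu\in[k,\infty),\ Q_{\nu-k}<\infty\text{ almost everywhere}\}.
\]
By Theorem \ref{reduction}(i), this set describes all adequate $n\geq k$. For each of $n=1,\ldots,d$, add the pairs $(\eta,n)$ with $m_n<\infty$ almost everywhere. They form an exp-log set for the same reasons. This proves (i), and each step is effective when $\Rexp$ is decidable.

For a single prior, $T\subset\R$ is a finite union of points and intervals. Adequacy is monotone in $n$, so $n_0<\infty$ if and only if $T$ is unbounded above. We decide this sentence and, if it is true, test $n=1,2,\ldots$ for membership in $T$.

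Similarly, $\gamma_\delta(\theta)^s$ is exp-log in $(\theta,\delta,s)$. So Proposition \ref{positive} and Corollary \ref{expressions} turn ``$n_1<\infty$'' into an explicit sentence. If it is true, we test for $n=1,2,\ldots$ whether $\{m_n<\infty\}$ has nonempty interior.
\end{proof}

The theorem also covers posterior moments. For an exp-log function $h$, multiply the prior by $|h(\theta)|^r$ and include $r>0$ among the hyperparameters.

\subsection{Modified priors}

Suppose that one coordinate $\alpha$ of $\theta$ takes values in $(0,\infty)$. Following the idea of Ramos \& Louzada (2014), we call $g(\alpha)\pi(\theta)$ a \emph{modification} of $\pi$ if $g$ is positive and continuous on $(0,\infty)$. The function $g$ need not be tame. Let $n_M$ be the least value of $n_0$ over all modifications.

\begin{theorem}\label{repair}
Consider an exp-log model and a finite prior density that is an integral expression. If $n_M<\infty$, it is attained by $g_j(\alpha)=1/\exp_j(\alpha+1/\alpha)$ for some $j$. If the expressions are explicit and $\Rexp$ is decidable, an algorithm computes $n_M$ and, when it is finite, such a $j$.
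\end{theorem}

\begin{proof}
Put $\pi_t=\pi\,\mathbf 1\{\alpha+1/\alpha\leq t\}$ for $t\geq2$. If $n$ is adequate for some modification, it is adequate for every $\pi_t$, because $g$ has a positive minimum on compact sets.

Conversely, suppose that $n$ is adequate for every $\pi_t$, and let $M(x,t)$ be the corresponding normalizing constant. It is nondecreasing in $t$, so for almost every $x$ it is finite for all $t$. By Corollary \ref{expressions} and (T4), there is one $j\geq1$ such that, for each of these $x$, $M(x,t)\leq\exp_{j-1}(t)$ for large $t$. The normalizing constant under $g_j\pi$ is then at most
\[
\sum_{t=2}^\infty\frac{M(x,t+1)}{\exp_j(t)}<\infty.
\]

Thus $n_M$ is the least $n$ that is adequate for every $\pi_t$, and it is attained by some $g_j$. Apply Theorem \ref{explog} with $\eta=t$. The procedure used there for $n_0$, applied to $\{\nu:(t,\nu)\in T\text{ for all }t\geq2\}$, computes $n_M$. If $n_M$ is finite, test $j=1,2,\ldots$ until it is adequate for $g_j\pi$.
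\end{proof}

\subsection{Limits of computation}

The decidability hypothesis in Theorem \ref{explog} is necessary, and the theorem does not extend to unbounded counts.

\begin{theorem}\label{limits}
\begin{enumerate}
\item[(i)] If an algorithm decides whether $n_0<\infty$ for all explicit exp-log models and exp-log prior densities, then $\Rexp$ is decidable.
\item[(ii)] If some coordinates of an observation may range over the nonnegative integers, with counting measure, then no such algorithm exists.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $P$ be a nonzero polynomial with integer coefficients, and put $h(\theta)=P(\theta_1,\ldots,\theta_d,e^{\theta_1},\ldots,e^{\theta_d})$. This analytic function is not identically zero, so its zero set is null. On $\X=(0,\infty)$ and $\Theta=\R^d$, take
\[
f(x|\theta)=e^{-(x-\|\theta\|^2)}\mathbf 1\{x>\|\theta\|^2\},\qquad\pi(\theta)=|h(\theta)|^{-d},
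\]
with $\pi=0$ where $h=0$. If $h$ has no real zero, $\pi$ is locally bounded and $n_0=1$. If $h(\theta_0)=0$, then $\pi(\theta)\geq c\|\theta-\theta_0\|^{-d}$ almost everywhere near $\theta_0$. So $m_n=\infty$ whenever $\min_ix_i>\|\theta_0\|^2$, and $n_0=\infty$. The algorithm therefore decides whether $h$ has a real zero. Macintyre \& Wilkie (1996) proved that such an algorithm implies the decidability of $\Rexp$.

(ii) Let $P$ be a polynomial in $r$ variables with integer coefficients. An observation is $(J,Y)$, where $J$ has $r$ independent geometric coordinates on $\{0,1,\ldots\}$ with parameter $1/2$, and $Y|J\sim N(\theta P(J),1)$. Under the flat prior on $\theta\in\R$, we have $m_n<\infty$ exactly when some $P(J_i)\neq0$. So $n_0<\infty$ if and only if $P$ has no zero in nonnegative integers. This is undecidable (Matiyasevich, 1993).
\end{proof}

\section{Generalized Gamma Distribution}

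In a particular model, condition (\ref{thick}) may hold with fewer than $d+1$ points. For the GG distribution two points are enough. The resulting criterion needs neither a product form for the prior nor any assumption on its tails.

\begin{corollary}
For the density (\ref{gg}) and any prior, $n\geq2$ is adequate if and only if, for almost every $a,b>0$,
\[
\int\max\{f(a|\theta),f(b|\theta)\}\,\min\{f(a|\theta),f(b|\theta)\}^{n-1}\,\pi(d\theta)<\infty.
\]
\end{corollary}

\begin{proof}
The function $t\,\partial_t\log f=\alpha\phi-1-\alpha(\mu t)^\alpha$ is decreasing in $t$, so the upper level sets of $f(\cdot|\theta)$ are intervals. The set in (\ref{thick}) thus contains the interval between $a$ and $b$. Apply Proposition \ref{abstract} with $k=2$.
\end{proof}

For the modifications considered by Ramos \& Louzada (2014), the comparable function of Corollary \ref{expressions} can be found by hand for each sample. The computation follows theirs, with two-sided bounds. For power-law tails the conclusion is contained in Ramos et al.\ (2023).

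\begin{proposition}
Let $\pi(\phi,\mu,\alpha)=g(\alpha)\sqrt{\psi'(\phi)}/\mu$, where $g\geq0$ is measurable and $\psi'$ is the trigamma function. For $n\geq2$ observations that are not all equal, $m_n<\infty$ if and only if $\int_0^\infty g(\alpha)(1+1/\alpha)d\alpha<\infty$.
\end{proposition}

\begin{proof}
Integration over $\mu$ gives
\[
m_n=\frac1{\prod_it_i}\int_0^\infty g(\alpha)\,\alpha^{n-1}\int_0^\infty w(\phi)e^{-n\phi p(\alpha)}d\phi\,d\alpha,
\]
where
\[
w(\phi)=\frac{\sqrt{\psi'(\phi)}\,\Gamma(n\phi)}{n^{n\phi}\,\Gamma(\phi)^n},\qquad
p(\alpha)=\log\Big(\frac1n\sum_it_i^\alpha\Big)-\frac\alpha n\sum_i\log t_i.
\]
We have $w\asymp\phi^{n-2}$ on $(0,1]$ and, by Stirling's formula, $w\asymp\phi^{n/2-1}$ on $[1,\infty)$. So the inner integral is comparable to $p^{-n/2}$ for $p\leq1$ and to $p^{1-n}$ for $p\geq1$. The function $p$ is positive and continuous, with $p\asymp\alpha^2$ on $(0,1]$ and $p\asymp\alpha$ on $[1,\infty)$. Hence the factor multiplying $g(\alpha)$ is comparable to $1+1/\alpha$.
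\end{proof}

No power of $\alpha$ meets this condition, which accounts for the failure of $g=\alpha$ and $g=1/\alpha$ in Ramos \& Louzada (2014). Their choice $g=\alpha^{1/2-2\alpha/(1+\alpha)}$ behaves as $\alpha^{1/2}$ at zero and as $\alpha^{-3/2}$ at infinity, and meets it.

\section{Final Comments}

In a tame model with $d$ parameters, almost sure propriety at every sample size $n\geq d+1$ is governed by one integral, which involves $d+1$ observations and a real exponent. For explicit models of algebraic type with semialgebraic priors, this makes the minimal sample size computable. For explicit exp-log models with priors that are integral expressions, it is computable exactly when $\Rexp$ is decidable.

The algorithms search through formulas, and we give no bound on their running time. The thresholds $n_0$ and $n_1$ ignore null sets of samples, so data with ties may need a separate check, for which Theorem \ref{reduction}(ii) gives a sufficient condition. Reference priors that are not of product form involve exponentials of integrals. Theorem \ref{reduction} applies to them, but we have not shown that the algorithms do.

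\section*{References}

\begingroup\small\parindent=0pt\parskip=3pt

Andr\'eief, C. (1886). Note sur une relation entre les int\'egrales d\'efinies des produits des fonctions. \emph{M\'em. Soc. Sci. Phys. Nat. Bordeaux} (3) 2, 1--14.

Berarducci, A. \& Gallinaro, F. (2026). On the elementary theory of the real exponential field. arXiv:2603.08365.

Bernardo, J. M. (2005). Reference analysis. \emph{Handbook of Statistics} 25, 17--90.

Cluckers, R. \& Miller, D. J. (2013). Lebesgue classes and preparation of real constructible functions. \emph{J. Funct. Anal.} 264, 1599--1642.

Comte, G., Lion, J.-M. \& Rolin, J.-P. (2000). Nature log-analytique du volume des sous-analytiques. \emph{Illinois J. Math.} 44, 884--888.

van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.

van den Dries, L. \& Miller, C. (1996). Geometric categories and o-minimal structures. \emph{Duke Math. J.} 84, 497--540.

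van den Dries, L. \& Speissegger, P. (2002). O-minimal preparation theorems. In \emph{Model Theory and Applications}, Quad. Mat. 11, 87--116.

Fern\'andez, C. \& Steel, M. F. J. (1999). Multivariate Student-$t$ regression models: pitfalls and inference. \emph{Biometrika} 86, 153--167.

Grazian, C. \& Robert, C. P. (2018). Jeffreys priors for mixture estimation: properties and alternatives. \emph{Comput. Statist. Data Anal.} 121, 149--163.

Hobert, J. P. \& Casella, G. (1996). The effect of improper priors on Gibbs sampling in hierarchical linear mixed models. \emph{J. Amer. Statist. Assoc.} 91, 1461--1473.

Jeulin, T. (1982). Sur la convergence absolue de certaines int\'egrales. \emph{S\'eminaire de Probabilit\'es} XVI, 248--256.

Jones, G. O. \& Wilkie, A. J. (2008). Locally polynomially bounded structures. \emph{Bull. Lond. Math. Soc.} 40, 239--248.

Kaiser, T. (2005). On convergence of integrals in o-minimal structures on archimedean real closed fields. \emph{Ann. Polon. Math.} 87, 175--192.

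Macintyre, A. \& Wilkie, A. J. (1996). On the decidability of the real exponential field. In \emph{Kreiseliana}, A K Peters, 441--467.

Matiyasevich, Y. (1993). \emph{Hilbert's Tenth Problem}. MIT Press.

Northrop, P. J. \& Attalides, N. (2016). Posterior propriety in Bayesian extreme value analyses using reference priors. \emph{Statist. Sinica} 26, 721--743.

Parusi\'nski, A. (1994). Lipschitz stratification of subanalytic sets. \emph{Ann. Sci. \'Ecole Norm. Sup.} 27, 661--696.

Ramos, P. L. \& Louzada, F. (2014). A modified reference prior for the generalized gamma distribution. arXiv:1412.5843.

Ramos, P. L., Rodrigues, F. A., Ramos, E., Dey, D. K. \& Louzada, F. (2023). Power laws distributions in objective priors. \emph{Statist. Sinica} 33. arXiv:2005.07674.

Rosenlicht, M. (1983). The rank of a Hardy field. \emph{Trans. Amer. Math. Soc.} 280, 659--671.

Rubio, F. J. \& Steel, M. F. J. (2014). Inference in two-piece location-scale models with Jeffreys priors. \emph{Bayesian Anal.} 9, 1--22.

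Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J. Nonlinear Sci.} 12, 553--583.

Stacy, E. W. (1962). A generalization of the gamma distribution. \emph{Ann. Math. Statist.} 33, 1187--1192.

Tarski, A. (1951). \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press.

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.} 9, 1051--1094.

\endgroup

\end{document}
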